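\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Gt}{G_{\rm top}}
\newcommand{\Gr}{G_{\rm rest}}

\begin{document}

\title{Spatial-Temporal Lattice Models with Unit and Explosive Roots:\\ Necessary and Sufficient Conditions for Standard Likelihood Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood inference for spatial-temporal autoregressions rests on a normal or mixed normal approximation. We determine exactly when these approximations hold for a Gaussian model that need not be separable. The numbers of sites and time points may have any relative size, the roots may be stable, unit or explosive, and no spectral gap is assumed. The maximum likelihood estimate attains the Fisher information rate throughout. It is asymptotically mixed normal if and only if no spatial mode with a nearly unit root retains positive leverage. On the boundary of the stable region, this becomes a condition on the returns of the random walk defined by the weight matrix. For a lattice of side $r$ observed at $m$ time points, the condition is $m=o(r^2)$ on the line, $m=o(r^2\log r)$ in the plane and $m=o(r^d)$ in dimension $d\ge3$, however finely the cells are subdivided. We also derive the limit laws connecting the normal and Dickey--Fuller regimes, and locate a second transition in the explosive region.
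\end{abstract}

\noindent{\it Keywords:} Explosive autoregression; infill asymptotics; Kemeny constant; mixed normality; spatial-temporal process; unit root

\section{Introduction}

Data recorded repeatedly on a lattice are commonly analyzed by a regression whose errors follow a simultaneous autoregression in space and time. The model is fitted by maximum likelihood, and tests and intervals are computed from the observed information. The lattice may grow by covering more ground (increasing domain), by subdividing its cells (infill), or in both ways (hybrid), and the time series may be short or long. In this paper, we determine when the large-sample theory behind this practice holds.

For spatial data, Mardia and Marshall (1984) and Lee (2004) gave sufficient conditions for asymptotic normality of the maximum likelihood estimate (MLE). Zhang and Zheng (2012) gave such conditions for a separable spatial-temporal model under all three ways of growing the lattice. Their simulation uses row standardized weights, a spatial coefficient $\theta=0.8$ and a temporal coefficient $\alpha=0.2$. Although both coefficients are less than one, the largest autoregressive root is $\alpha/(1-\theta)=1$, and their parameter space also contains explosive models. This observation is our starting point.

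For dynamic spatial panels, Yu, de Jong and Lee (2008) treated the stable case and Yu and Lee (2010) the case in which all roots equal one. Yu, de Jong and Lee (2012) allowed some roots to equal one while the others stay away from the unit circle, and Lee and Yu (2011) removed unstable components by spatial differencing. These papers permit fixed effects and non-Gaussian errors, which we do not. However, on a growing connected lattice the eigenvalue one is simple and other eigenvalues accumulate at it, so the roots cannot be separated in this way. Among results for vector autoregressions, Zheng and Cheng (2021) bounded the least squares error under linear restrictions when the spectral radius is at most $1+c/m$, and Holberg and Ditlevsen (2023) obtained uniform approximations in fixed dimension without explosive roots. Related normal limits are known for unilateral lattice models with unit roots (Baran and Pap, 2012) and for stochastic heat equations with small diffusivity (Gaudlitz and Rei\ss, 2023).

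For a single series, it is classical that the limit is normal for a stable root, mixed normal for an explosive root, and neither near a unit root (Anderson, 1959; Dickey and Fuller, 1979; Jeganathan, 1995). A lattice can carry all three kinds of root at once, governed by the same few parameters. We give a necessary and sufficient condition for each of the two standard limits, in terms of the eigenvalues of the weight matrices, and then evaluate these conditions geometrically. To our knowledge, neither the characterization nor the resulting thresholds have appeared before.

Section 2 specifies the model and Section 3 the estimates. Section 4 states the general results, and Section 5 applies them to regular lattices. Section 6 discusses their scope. The proofs are in Appendices A--E.

\section{Spatial-Temporal Linear Model}

Let $Y_t\in\R^n$ contain the responses at $n$ sites at time $t=1,\ldots,m$, where $m\ge2$. We assume that $Y_t=X_t\beta+\epsilon_t$, with a nonrandom $n\times p$ matrix $X_t$, and that
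\begin{equation}
\Big(I_n-\sum_{k=1}^q\theta_kW_k\Big)\epsilon_t=\Big(\alpha I_n+\sum_{k=1}^q\gamma_kW_k\Big)\epsilon_{t-1}+\nu_t,\qquad \epsilon_0=0.
\label{model}
\end{equation}
Here the $\nu_t$ are independent $N(0,\sigma^2I_n)$ vectors and the $W_k$ are spatial weight matrices. Put $\xi=(\theta',\alpha,\gamma')'$ and $\eta=(\beta',\xi',\sigma^2)'$, and mark true values by a subscript $0$. The separable model has $\gamma$ known to be zero. All statements and proofs below cover it, after the $\gamma$ coordinates are deleted.

We consider weight matrices with a common real eigenbasis,
\begin{equation}
W_k=T\operatorname{diag}(\lambda_{1k},\ldots,\lambda_{nk})T^{-1},\qquad \lambda_j=(\lambda_{j1},\ldots,\lambda_{jq})'.
\label{diag}
\end{equation}
The $j$th coordinate of $T^{-1}\epsilon_t$, called the $j$th \emph{mode}, is a first-order autoregression with root
\[
\rho_j=(\alpha_0+\gamma_0'\lambda_j)/b_j,\qquad b_j=1-\theta_0'\lambda_j.
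\]
Since $T$ need not be orthogonal, the modes may be dependent.

\section{Maximum Likelihood Estimation}

Stack the $Y_t$ and $X_t$ into $Y$ and $X$. Let $L$ be the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere, and let
\[
S(\xi)=I_m\otimes\Big(I_n-\sum_k\theta_kW_k\Big)-L\otimes\Big(\alpha I_n+\sum_k\gamma_kW_k\Big),\qquad S_0=S(\xi_0).
\]
The MLE $\hat\eta$ is any global maximizer over $\R^p\times\Xi\times(0,\infty)$ of
\[
\ell(\eta)=-\frac{nm}{2}\log\sigma^2+\log\det S(\xi)-\frac{\|S(\xi)(Y-X\beta)\|^2}{2\sigma^2}.
\]
Let $\cI$ be the Fisher information at $\eta_0$ and $J=-\partial^2\ell(\hat\eta)/\partial\eta\,\partial\eta'$ the observed information. Define
\[
Z=\cI^{1/2}(\hat\eta-\eta_0),\qquad M=\cI^{-1/2}J\cI^{-1/2}.
\]
We use the two usual forms of standard behavior (see Sweeting, 1980).
\begin{itemize}
\item The MLE is \emph{asymptotically normal} if $Z\to N(0,I)$ in distribution and $M\to I$ in probability.
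\item It is \emph{asymptotically mixed normal} if every subsequence has a further subsequence along which $(Z,M)\to(M_\infty^{-1/2}Z_*,M_\infty)$ in distribution, where $M_\infty$ is almost surely positive definite and $Z_*\sim N(0,I)$ is independent of $M_\infty$.
\end{itemize}
The first property implies the second.

\section{Asymptotic Properties}

We consider an arbitrary sequence of models in which $n$, $m$, the $W_k$, $X$ and $\eta_0$ may all vary. Either $n$ or $m$ may stay bounded. The dimensions $p,q$, the compact set $\Xi$ and a constant $K$ are fixed. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
\begin{itemize}
\item[(A.1)] The $W_k$ have zero diagonals and satisfy \eqref{diag}, with $\|T\|$, $\|T^{-1}\|$ and all $\|\lambda_j\|$ at most $K$.
\item[(A.2)] $1-\theta'\lambda_j\ge1/K$ for all $j$ and $\xi\in\Xi$, and $\Xi$ contains the ball of radius $1/K$ about $\xi_0$.
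\item[(A.3)] $\omega=m\lambda_{\min}(\Gamma)\to\infty$, where $\Gamma=[\tr(W_kW_l)]_{k,l=1}^q$.
\item[(A.4)] $X$ has full column rank. If $x$ is in its column space, $\xi\in\Xi$ and $v=S(\xi)x$, then the time blocks of $x$ and $v$ satisfy
\[
\max_{t\ge1}\|x_t\|^2\le K\|v\|^2,\qquad \max_{t\ge2}\|v_t\|^2\le K\|v\|^2/m.
\]
\end{itemize}

Assumption (A.1) covers one row standardized matrix built from symmetric neighborhoods of comparable sizes. It also covers several bounded, symmetric, translation invariant matrices on a torus. Assumption (A.2) concerns only the contemporaneous part of the model and does not require $|\rho_j|<1$. If each site has about $h_n$ equally weighted neighbors and $q=1$, then (A.3) says that $nm/h_n\to\infty$. Assumption (A.4) holds for every full rank design that is constant in time. It also holds for bounded designs when $(nm)^{-1}X'S(\xi)'S(\xi)X$ is uniformly positive definite. We do not impose the latter condition, because it fails for an intercept at the unit root when $m\to\infty$.

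\begin{Thm}\label{rate}
Assume (A.1)--(A.4). With probability tending to one the MLE exists, and $Z$, $M$ and $M^{-1}$ are $O_p(1)$. In particular, $\hat\xi-\xi_0\to0$ and $\hat\sigma/\sigma_0\to1$ in probability. If the MLE is asymptotically mixed normal, then
\[
\frac{\psi'(\hat\eta-\eta_0)}{(\psi'J^{-1}\psi)^{1/2}}\to N(0,1)
\]
for every sequence of nonzero vectors $\psi$, and the likelihood ratio statistic for a fixed number $l$ of true, linearly independent affine restrictions on $\xi$, or on $\beta$, converges to $\chi^2_l$.
\end{Thm}

The rate in Theorem \ref{rate} cannot be improved. Alternatives at bounded distance in the metric $\cI$ have bounded Kullback--Leibler divergence, by \eqref{kl} below, so no test separates them consistently.

To decide which limit applies, we measure how much information each mode carries. Let
\[
V(\rho)=\sum_{s=0}^{m-2}(m-1-s)\rho^{2s},\qquad V_j=V(\rho_j).
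\]
For a direction $u=(u_0,u_\theta',u_\alpha,u_\gamma')'$, where $u_0$ refers to the scale parameter, put
\[
a_j(u)=u_0-\frac{u_\theta'\lambda_j}{b_j},\qquad
g_j(u)=\frac{u_\alpha+(u_\gamma+\rho_ju_\theta)'\lambda_j}{b_j},\qquad
Q(u)=\sum_{j=1}^n\{ma_j(u)^2+V_jg_j(u)^2\}.
\]
Here $g_j(u)$ is the derivative of $\rho_j$ in the direction $u$, and $Q$ is equivalent to the Fisher information up to constant factors. Define the \emph{leverage} of mode $j$ and the \emph{critical index} by
\[
\delta_j=\max_{u\ne0}\frac{V_jg_j(u)^2}{Q(u)}\in[0,1],\qquad
\Delta=\max_{1\le j\le n}\frac{\delta_j}{1+m\,\big||\rho_j|-1\big|}.
\]
Both depend only on $m$, $\xi_0$ and the eigenvalues. The following is our main result.

\begin{Thm}\label{main}
Assume (A.1)--(A.4).
\begin{itemize}
\item[(i)] The MLE is asymptotically mixed normal if and only if $\Delta\to0$.
\item[(ii)] It is asymptotically normal if and only if $\Delta\to0$ and $\max\{\delta_j:|\rho_j|\ge1\}\to0$, where an empty maximum is zero.
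\end{itemize}
\end{Thm}

Thus there is just one obstruction to standard inference: a single mode whose root is within $O(1/m)$ of $\pm1$ and which carries a positive share of the information in some direction.

\begin{Cor}\label{unif}
Assume (A.1)--(A.4). If $m=o\{\lambda_{\min}(\Gamma)\}$, then the MLE is asymptotically mixed normal for every sequence $\xi_0$ permitted by (A.2). Hence the tests in Theorem \ref{rate} are valid uniformly over stable, unit root and explosive models.
\end{Cor}

We next evaluate the criterion for the most common specification.
\begin{itemize}
\item[(A.5)] $q=1$ and $W=D^{-1}A$. The matrix $A$ is symmetric, nonnegative and irreducible, and $D$ is the diagonal matrix of its row sums, whose ratios are at most $K$. The vector $\xi_0$ is fixed, with $0\le\theta_0<1$, $\alpha_0>0$, $\gamma_0\ge0$ and $\theta_0+\gamma_0>0$.
\end{itemize}
Now $W$ is the transition matrix of a random walk, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_n\ge-1$. The model is stable, critical or explosive according as $\theta_0+\alpha_0+\gamma_0$ is less than, equal to or greater than one. In this setting (A.3) is indispensable. If $m\tr W^2$ is bounded, then so is $m$, and \eqref{kl} shows that $\theta$ has no consistent estimate.

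\begin{Thm}\label{crit}
Assume (A.1)--(A.5) and $\theta_0+\alpha_0+\gamma_0=1$, and let
\[
R_m=\frac1m\sum_{s=2}^{m+1}\tr W^s.
\]
Then $\Delta\asymp1/R_m$. Asymptotic normality and asymptotic mixed normality of the MLE are each equivalent to $R_m\to\infty$.
\end{Thm}

If one walker starts from every site, then $\tr W^s$ is the expected number who are at home at time $s$. Standard theory holds exactly when the average of this number over the observation period diverges.

When the walk relaxes within that period, the transition can be described explicitly. Let
\[
\kappa=\sum_{j\ge2}\frac{\lambda_j^2}{1-\lambda_j}=\sum_{j\ge2}\frac1{1-\lambda_j}-(n-2),
\]
which is the Kemeny constant of the walk less $n-2$. Let $\pi$ be the stationary distribution, let $\psi'\eta=\theta+\alpha+\gamma$, and put
\[
\varrho_n=\frac{1}{\sqrt n\,\|\pi\|},\qquad
w_n=\frac{m(m-1)\,\psi'\cI^{-1}\psi}{2\varrho_n^2(1-\theta_0)^2},\qquad
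\hat t=\frac{\hat\theta+\hat\alpha+\hat\gamma-1}{(\psi'J^{-1}\psi)^{1/2}}.
\]
Here $\varrho_n\in[1/K,1]$ measures how nearly equal the row sums of $A$ are, and $w_n$ is the share of the information about $\psi'\eta$ due to the first mode.

\begin{Thm}\label{law}
Under the assumptions of Theorem \ref{crit}, suppose that $m(1-\lambda_2)\to\infty$, and pass to a subsequence along which $(w_n,\varrho_n)\to(w,\varrho)$.
\begin{itemize}
\item[(i)] We have $w\in[0,1]$. Moreover, $w=0$ if and only if $\kappa/m\to\infty$, and $w=1$ if and only if $\kappa/m\to0$.
\item[(ii)] If $\varrho=1$, or if the only regressor is an intercept, then
\begin{equation}
\hat t\ \to\ \frac{\sqrt{2w}\int_0^1B\,d\tilde B+\sqrt{1-w}\,Z_*}{\big(2w\int_0^1B^2+1-w\big)^{1/2}}
\label{limit}
\end{equation}
in distribution. Here $B,\tilde B$ are standard Brownian motions with correlation $\varrho$, and $Z_*$ is an independent $N(0,1)$ variable. The limit has strictly negative mean if $w>0$, so it is standard normal only when $w=0$.
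\end{itemize}
\end{Thm}

For $w=\varrho=1$, \eqref{limit} is the Dickey--Fuller law. For $w=1$ and $\varrho<1$, it is the combination of Dickey--Fuller and normal variables that Hansen (1995) found in a different problem.

\section{Regular Lattices}

We now analyze the lattice used in the simulation of Zhang and Zheng (2012), in any fixed dimension $d$. Divide $[0,r]^d$ into cells of side $1/r_*$, where $r\ge2$ and $r_*\ge1$ are integers, so that $n=(rr_*)^d$. Two distinct cells are neighbors if their centers are at distance at most one, and $W$ is the row standardized adjacency matrix. Increasing domain, infill and hybrid asymptotics correspond to growth of $r$, of $r_*$, and of both. Assumption (A.3) reduces to $mr^d\to\infty$. Put
\[
m_1(r)=r^2,\qquad m_2(r)=r^2\log r,\qquad m_d(r)=r^d\quad(d\ge3).
\]

\begin{Thm}\label{lattice}
For this lattice, assume (A.1)--(A.5), and let $r_*$ vary arbitrarily.
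\begin{itemize}
\item[(i)] If $\theta_0+\alpha_0+\gamma_0<1$, the MLE is asymptotically normal.
\item[(ii)] If $\theta_0+\alpha_0+\gamma_0=1$, asymptotic normality and asymptotic mixed normality are each equivalent to $m=o\{m_d(r)\}$.
\item[(iii)] If $\theta_0+\alpha_0+\gamma_0>1$, the MLE is asymptotically mixed normal whenever $r\to\infty$. It is asymptotically normal if and only if $m=o(r^2)$.
\end{itemize}
\end{Thm}

Theorems \ref{law} and \ref{lattice} have the following consequences.
\begin{itemize}
\item No threshold involves $r_*$. Subdividing cells adds observations but does not restore normality.
\item In a critical model with $d\ge2$ and $r\to\infty$, the statistic $\hat t$ is standard normal in the limit for $m\ll m_d(r)$. It has the laws \eqref{limit} with $0<w<1$ for $m\asymp m_d(r)$, and the Dickey--Fuller law for $m\gg m_d(r)$.
\item In a critical model under pure infill with $m\to\infty$, the MLE is never asymptotically mixed normal. This includes $(\theta_0,\alpha_0)=(0.8,0.2)$. At that point the limiting information for $\theta$, assumed finite in Theorem 2 of Zhang and Zheng (2012), is infinite.
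\item In the plane with $r\to\infty$ and $m\gg r^2\log r$, the usual tests are valid on both sides of the critical surface, although mixed normality fails on it.
\item Since $\tr W^2\asymp r^d$, the case $d\ge3$ shows that the growth condition in Corollary \ref{unif} is sharp.
\end{itemize}

\section{Conclusions and Discussion}

We have characterized normality and mixed normality of the MLE over the whole parameter space of model \eqref{model}. At a unit root, spatial replication supports standard inference only up to a definite length of record. That length is set by the returns of a random walk, and can be far smaller than the number of sites. Beyond it, exact confidence regions for $\xi$ remain available by simulation, because the null law of the likelihood ratio statistic for $\xi=\xi_0$ does not involve $\beta$ or $\sigma^2$.

Our proofs use Gaussian innovations, a zero initial error, one temporal lag and a common real eigenbasis. We make no claim for several noncommuting weight matrices, or for a number of fixed effects that grows with $n$. Also, failure of mixed normality does not mean that every individual statistic is nonstandard. Theorem \ref{law} identifies one that is.

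\section*{Appendix A: Proof of Theorem 1}

Unless stated otherwise, constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $p,q,K,\Xi$. In Appendices C--E they may also depend on $\xi_0$ and $d$. By passing to subsequences, we may always assume that $m$ is constant or tends to infinity.

We use two facts about a standard normal vector $e$. First, $\operatorname{Var}(e'Fe)\le2\|F\|_F^2$, with equality for symmetric $F$, and the fourth central moment is $O(\|F\|_F^4)$. Second, if $F\ne0$ is positive semidefinite, then
\begin{equation}
P(e'Fe\le\zeta\tr F)\le2\sqrt\zeta,\qquad \zeta>0.
\label{small}
\end{equation}
This follows from $E\exp(-x\,e'Fe/\tr F)\le(1+2x)^{-1/2}$ with $x=1/(2\zeta)$.

\subsection*{Local coordinates}

Let $e=S_0(Y-X\beta_0)/\sigma_0$, and let the columns of $U$ be an orthonormal basis for the column space of $S_0X$. Reparametrize by $z=(u,h)$, where
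\[
\tau=\sigma_0/\sigma,\qquad u=(u_0,u_\xi)=\big(\tau-1,\ \tau(\xi-\xi_0)\big),\qquad Uh=S_0X(\beta-\beta_0)/\sigma_0.
\]
Then $G(u)=\tau S(\xi)S_0^{-1}-I$ is linear in $u$. For $y\in\R^{nm}$, let $y^j\in\R^m$ have entries $(T^{-1}y_t)_j$. Direct calculation gives
\[
\{G(u)y\}^j=\{a_j(u)I_m-g_j(u)H_j\}y^j,\qquad H_j=H(\rho_j),\quad H(\rho)=L(I_m-\rho L)^{-1},
\]
and $\|H(\rho)\|_F^2=V(\rho)$. By (A.1), passing to these coordinates changes norms by bounded factors only. Thus $\|G(u)\|_F^2\asymp Q(u)$ and $\tr G(u)^2=m\sum_ja_j^2$. Each $e^j$ is centered normal, with covariance a multiple of $I_m$ that is bounded above and below. We often omit the argument $u$.

The log-likelihood ratio is
\begin{equation}
\Lambda(z)=\ell(\eta)-\ell(\eta_0)=m\sum_j\log(1+a_j)+\tfrac12\|e\|^2-\tfrac12\|(I+G)(e-Uh)\|^2,
\label{llr}
\end{equation}
so that
\begin{equation}
-E\Lambda(z)=m\sum_j\{a_j-\log(1+a_j)\}+\tfrac12\|G\|_F^2+\tfrac12\|(I+G)Uh\|^2.
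\label{kl}
\end{equation}
Define
\[
y(z)=G(u)e-Uh,\qquad s(z)=\tr G(u)-e'y(z),\qquad \cM(z)=\tr G(u)^2+\|y(z)\|^2.
\]
The linear form $s$ is the score. The Fisher information in these coordinates is
\[
|z|_*^2=\operatorname{Var}s(z)=E\cM(z)\asymp Q(u)+\|h\|^2.
\]
The dimension of $z$ is fixed. Hence stochastic bounds for linear and quadratic forms in $z$ that hold along every sequence of unit vectors hold uniformly on the unit ball, by expansion in an orthonormal basis.

\subsection*{Three lemmas}

\begin{Lem}\label{scalar}
Write $H=H(\rho)$ and $V=V(\rho)$.
\begin{itemize}
\item[(a)] If $|\rho|\le1$, then $V\asymp m\min\{m,(1-|\rho|)^{-1}\}$ and $\|H\|^2\lesssim V/\{1+m(1-|\rho|)\}$.
\item[(b)] For all $\rho$, $\|H^2\|_F^2\lesssim V^2/(1+m||\rho|-1|)$.
\item[(c)] If $|\rho|\ge1$, then $\|H\|^2\ge V/4$.
\item[(d)] If $|\rho|\ge1+c_0/m$ with $c_0\ge2$, the last $\lceil m/c_0\rceil$ rows of $H$ contribute at least $2V/3$ to $\|H\|_F^2$.
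\item[(e)] Fix $c_0$ and $p_*$. There is $c'>0$ such that, for all large $m$, all $|\rho|\le1+c_0/m$ and all orthogonal projections $\Pi$ of rank at most $p_*$, we have $\|(I-\Pi)H\|_F^2\ge c'V$.
\end{itemize}
\end{Lem}

\begin{proof}
The $(t,s)$ entry of $H$ is $\rho^{t-s-1}$ for $t>s$ and zero otherwise.

(a) Let $R=\min\{m,(1-|\rho|)^{-1}\}$. Then $\|H\|\le R$ and $V\le mR$. The terms with $s<\lfloor m/2\rfloor$ in the definition of $V$ give $V\gtrsim mR$.

(b) For $|\rho|\le1$, use (a) and $\|H^2\|_F\le\|H\|\|H\|_F$. For $|\rho|\ge1$, comparing entries gives $\|H^2\|_F^2\le m^2V$. Bernoulli's inequality gives
\[
V\ge m(m-1)/2+(|\rho|-1)m(m-1)(m-2)/3,
\]
which suffices for $m\ge3$. If $m=2$, then $H^2=0$.

(c) The submatrix with $t>m/2\ge s$ has rank one. It contains all entries with $t-s\ge m/2$. These are at least a quarter of the nonzero entries, and they are the largest in absolute value.

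(d) Each squared row norm is at least $\rho^2$ times the preceding one, and $\rho^{2\lceil m/c_0\rceil}\ge3$. Sum the resulting geometric series over blocks of rows.

(e) If $m(1-|\rho|)$ exceeds a large constant, then $\|\Pi H\|_F^2\le p_*\|H\|^2\le V/2$ by (a). Otherwise $m||\rho|-1|=O(1)$ and $V=O(m^2)$. Consider the vectors $x_t=\operatorname{sgn}(\rho)^t\phi\{(t-1)/m\}$, where $\phi$ is a polynomial of degree at most $p_*+1$ with $\phi(0)=0$. They form a space of dimension $p_*+1$, so some nonzero $x$ among them has $\Pi x=0$. We have $x=Hv$, where $v_t=x_{t+1}-\rho x_t$ for $t<m$ and $v_m=0$. Equivalence of norms on polynomials of bounded degree gives $\|v\|=O(\|x\|/m)$. Hence $\|(I-\Pi)H\|$ is at least a constant multiple of $m$.
\end{proof}

\begin{Lem}\label{basic}
(a) $Q(u)\gtrsim nm\,u_0^2+\omega\|u\|^2$. (b) $\sum_j\delta_j\le2q+2$ and $\delta_j\lesssim V_j/\omega$. (c) Uniformly on $Q(u)\le1$, we have $\max_j(|a_j|+|g_j|)\to0$ and $\|G(u)U\|\to0$. If $m$ is constant, then also $\|G(u)\|\to0$ uniformly.
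\end{Lem}

\begin{proof}
We have $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\lambda_j'=\Gamma$, with $\|\Gamma\|\lesssim n$. Therefore
\begin{align*}
\sum_jb_j^2a_j^2&=nu_0^2+(u_0\theta_0+u_\theta)'\Gamma(u_0\theta_0+u_\theta)\gtrsim nu_0^2+u_\theta'\Gamma u_\theta,\\
\sum_j(b_jg_j-\rho_ju_\theta'\lambda_j)^2&=nu_\alpha^2+u_\gamma'\Gamma u_\gamma.
\end{align*}
Since $b_j\asymp1$, $|\rho_j|\le C$ and $V_j\ge m/2$, part (a) follows. It implies $a_j^2+g_j^2\lesssim Q(u)/\omega$. Regarding $Q$ as a matrix and $g_j$ as a vector, we also have $\sum_j\delta_j=\tr(Q^{-1}\sum_jV_jg_jg_j')\le2q+2$. This proves everything except the claim about $GU$ when $m\to\infty$.

Let $v=S_0x$ be a unit vector, with $x$ in the column space of $X$. Then $H_jv^j=b_jLx^j$, so (A.4) gives $\|H_jv^j\|^2\lesssim\min(m,\|H_j\|^2)$. If $m(1-|\rho_j|)\ge\sqrt m$, then $\|H_j\|^2\lesssim V_j/\sqrt m$ by Lemma \ref{scalar}(a). Otherwise $V_j\gtrsim m^{3/2}$. In both cases $\|H_jv^j\|^2\lesssim V_j/\sqrt m$, and hence $\|Gv\|^2\lesssim\max_ja_j^2+m^{-1/2}$.
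\end{proof}

The next lemma shows that the random information does not degenerate, even after fitting the regression at an arbitrary $\xi$. Let $\mathcal C=\{S(\xi)Xb:\xi\in\Xi,\ b\in\R^p\}$. This is a cone, and its linear span $\mathcal X$ has dimension at most $p_*=(2q+2)p$.

\begin{Lem}\label{nondeg}
Let $F(u,x)=m\sum_ja_j(u)^2+\|G(u)e-x\|^2$. There are random variables $C_*=O_p(1)$ such that, with probability tending to one,
\[
Q(u)+\|x\|^2\le C_*F(u,x)\qquad\text{for all $u$ and all }x\in\mathcal C.
\]
\end{Lem}

\begin{proof}
Since $\|x\|\le F^{1/2}+O_p(1)Q^{1/2}$, it suffices by homogeneity to bound $F$ away from zero in probability, uniformly on $Q(u)=1$ and $x\in\mathcal C$. If $m$ is constant, then $\|G\|\to0$, so $\operatorname{dist}(Ge,\mathcal X)^2=\|G\|_F^2+o_p(1)$ uniformly, and we are done.

Let $m\to\infty$ and put $Q_0(u)=m\sum_ja_j^2$. The positive semidefinite form $\sum_ja_j^2\|e^j\|^2$ has mean $O\{Q_0(u)\}$, and so is at most $O_p(1)Q_0(u)$ uniformly. It therefore suffices to bound from below
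\[
F_1=Q_0(u)+\sum_j\|g_jH_je^j+x^j\|^2.
\]
Fix $\varepsilon>0$. There is a constant $R$ such that, with probability at least $1-\varepsilon$, the relations $Q(u)=1$ and $F_1\le1$ imply $\|x\|^2\le R$.

For a constant $c_0\ge2$ chosen below, let $\mathcal J_1=\{j:|\rho_j|\ge1+c_0/m\}$ and let $\mathcal J_2$ be its complement. For $j\in\mathcal J_1$, let $V_j\chi_j$ be the sum of squares of the last $\lceil m/c_0\rceil$ entries of $H_je^j$. For $j\in\mathcal J_2$, let $V_j\chi_j$ be the squared distance from $H_je^j$ to $\{x^j:x\in\mathcal X\}$. By Lemma \ref{scalar}(d) and (e), $E\chi_j\ge\mu_i>0$ on $\mathcal J_i$ for large $m$. The constant $\mu_1$ does not depend on $c_0$.

By \eqref{small} and Lemma \ref{basic}(b), there is $\zeta>0$, depending only on $\varepsilon$ and $q$, such that with probability at least $1-\varepsilon$,
\[
\sum_{j\in\mathcal J_i}\delta_j1\{\chi_j<\zeta\mu_i\}\le\frac16,\qquad i=1,2.
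\]
This uses only Markov's inequality and requires no independence. Put $Q_i(u)=\sum_{\mathcal J_i}V_jg_j^2$. Since $V_jg_j^2\le\delta_j$, on this event
\[
\sum_{j\in\mathcal J_i}V_jg_j^2\chi_j\ge\zeta\mu_i\{Q_i(u)-1/6\}
\]
simultaneously for all $u$ with $Q(u)=1$.

One of $Q_0,Q_1,Q_2$ is at least $1/3$. If it is $Q_0$, then $F_1\ge1/3$. If it is $Q_2$, then $F_1\ge\zeta\mu_2/6$. If it is $Q_1$ and $F_1\le1$, we apply $\|v+x\|^2\ge\|v\|^2/2-\|x\|^2$ to the last $\lceil m/c_0\rceil$ time points. By (A.4),
\[
F_1\ge\zeta\mu_1/12-CR\lceil m/c_0\rceil/m.
\]
For a sufficiently large fixed $c_0$, this eventually exceeds $\zeta\mu_1/24$.
\end{proof}

\subsection*{Completion of the proof}

Choose a constant $\tau_1\ge2$ such that $\log(1+a_j)\ge1$ for all $j$ whenever $\tau=\tau_1$ and $\xi\in\Xi$. This is possible because $1+a_j=\tau(1-\theta'\lambda_j)/b_j$. Put $x=(I+G)Uh\in\mathcal C$. Then
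\[
\Lambda=m\sum_j\{\log(1+a_j)-a_j\}+(\tr G-e'Ge)+e'x-\tfrac12\|Ge-x\|^2.
\]
For $\tau\le\tau_1$ the $a_j$ are bounded, so $\log(1+a_j)-a_j\le-ca_j^2$. The two middle terms are uniformly $O_p(1)(Q^{1/2}+\|x\|)$, because $\mathcal X$ has bounded dimension. Lemma \ref{nondeg} gives $\Lambda\le-cF+O_p(1)F^{1/2}$. Hence $Q(u)+\|x\|^2=O_p(1)$ uniformly on $\{\Lambda\ge0,\ \tau\le\tau_1\}$. By Lemma \ref{basic}(c), the same holds for $|z|_*$.

In particular, with probability tending to one, $\Lambda<0$ whenever $\tau=\tau_1$. By the choice of $\tau_1$, this forces $\tau_1^2\|S(\xi)(Y-X\beta)\|^2/\sigma_0^2>2nm$ for every $(\beta,\xi)$. Thus $\Lambda$ decreases in $\tau$ for $\tau\ge\tau_1$. The whole set $\{\Lambda\ge0\}$ therefore lies in a ball $|z|_*=O_p(1)$. Every ball of fixed radius is eventually interior to the parameter space, by (A.2) and Lemma \ref{basic}(a). So the MLE exists with probability tending to one, $|\hat z|_*=O_p(1)$, and $\hat u\to0$ in probability.

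On balls of fixed radius, \eqref{llr} and Lemma \ref{basic}(c) give
\begin{equation}
\Lambda(z)=s(z)-\tfrac12\cM(z)+o_p(1),
\label{quad}
\end{equation}
uniformly and together with two derivatives in orthonormal coordinates. Indeed, the remainder from the logarithms and its derivatives are $O(\omega^{-1/2})$. The other remainder is $\{e+y(z)\}'GUh-\|GUh\|^2/2$, a polynomial in $z$ with $o_p(1)$ coefficients. Identify $s$ and $\cM$ with a vector and a matrix in these coordinates. Both are $O_p(1)$, and Lemma \ref{nondeg} with $x=Uh$ gives $\cM^{-1}=O_p(1)$. Thus $\hat z=\cM^{-1}s+o_p(1)$.

To return to $\eta$, let $\dot z(\eta)$ be the Jacobian of $\eta\mapsto z$. We have $du_0=-\tau\,d\sigma^2/(2\sigma^2)$ and $du_\xi=\tau\,d\xi+(\xi-\xi_0)\,du_0$. Lemma \ref{basic}(a) gives $Q(u)\asymp nm\,u_0^2+Q(0,u_\xi)$. Since $\hat\tau\to1$, $Q(0,\hat\xi-\xi_0)=O_p(1)$ and $nm\to\infty$, it follows that
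\[
\dot z(\hat\eta)\dot z(\eta_0)^{-1}\to I,\qquad \hat z-\dot z(\eta_0)(\hat\eta-\eta_0)\to0
\]
in probability, in the norm $|\cdot|_*$. At a stationary point the Hessian transforms by the Jacobian alone. In the orthonormal basis formed by the columns of $\dot z(\eta_0)\cI^{-1/2}$, we obtain
\begin{equation}
(Z,M)=(\cM^{-1}s,\cM)+o_p(1).
\label{rep}
\end{equation}
This proves the first assertions.

Under mixed normality, $\cM^{-1/2}s$ is in the limit standard normal and independent of $\cM$. Passing to a subsequence on which the direction of $\cI^{-1/2}\psi$ converges proves the claim about contrasts. The restrictions in the theorem define linear subspaces in $z$, and the restricted maximum also lies in $\{\Lambda\ge0\}$. By \eqref{quad}, the likelihood ratio statistic is, up to $o_p(1)$, the squared norm of a rank $l$ projection of $\cM^{-1/2}s$. The projection depends only on $\cM$ and the subspace. Passing to a subsequence on which the subspace converges gives the $\chi_l^2$ limit.\qed

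\section*{Appendix B: Proof of Theorem 2}

By \eqref{rep}, mixed normality means that every subsequential limit $(s_\infty,\cM_\infty)$ of $(s,\cM)$ satisfies
\begin{equation}
s_\infty\mid\cM_\infty\sim N(0,\cM_\infty).
\label{mn}
\end{equation}

\subsection*{Sufficiency in (i)}

Suppose that $\Delta\to0$. The matrices $G(u)$ need not be small, but their products are. For $Q(u)\le1$, Lemma \ref{scalar}(b) gives
\[
\|G(u)^2\|_F^2\lesssim\sum_j\big(ma_j^4+a_j^2g_j^2V_j+g_j^4\|H_j^2\|_F^2\big)\lesssim\omega^{-1}+\Delta\to0.
\]
The $G(u)$ commute, so polarization gives $\|G(u)G(\tilde u)\|_F\to0$ uniformly on the unit ball. With Lemma \ref{basic}(c), this yields $E\|G(\tilde u)y(z)\|^2\to0$ for bounded $z$ and $\tilde z=(\tilde u,\tilde h)$.

We now use Gaussian integration by parts, as in the stable limit theorems of Nourdin, Nualart and Peccati (2016). Fix the orthonormal coordinates of $z$. For smooth functions $\Phi$ of $e$ that, with their gradients, grow at most polynomially,
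\[
E\{s(z)\Phi\}=-E\{y(z)'\nabla\Phi\}.
\]
Moreover,
\begin{align*}
-y(z)'\nabla s(z)-\cM(z)&=(e'G^2e-\tr G^2)-e'GUh,\\
y(z)'\nabla\cM(\tilde z)&=2\{G(\tilde u)y(z)\}'y(\tilde z),
\end{align*}
and both right sides tend to zero in $L^1$. Take $\Phi=\exp\{i\zeta s(z)\}f(\cM)$, where $\zeta\in\R$ and $f$ is smooth with compact support. Since $s(z)$ is bounded in $L^2$, we may pass to the limit and obtain
\[
E\big[\{s_\infty(z)-i\zeta\cM_\infty(z)\}\exp\{i\zeta s_\infty(z)\}f(\cM_\infty)\big]=0.
\]
Apply this with $f(\cM)$ replaced by $f(\cM)\exp\{\zeta^2\cM(z)/2\}$. It shows that
\[
E\big[\exp\{i\zeta s_\infty(z)+\zeta^2\cM_\infty(z)/2\}f(\cM_\infty)\big]
\]
has zero derivative in $\zeta$, and so equals $Ef(\cM_\infty)$. As $f$ and $z$ are arbitrary, \eqref{mn} follows.

\subsection*{Necessity in (i)}

We use the principle that the information in a mixed normal limit experiment is ancillary (Le Cam and Yang, 2000, Chapter 6). Suppose that the MLE is asymptotically mixed normal, but $\Delta\ge c>0$ along a subsequence. Lemma \ref{basic}(b) forces $m\to\infty$. There is a mode $j$ with $\delta_j\ge c$ and $m||\rho_j|-1|$ bounded, so $V_j$ has order $m^2$. Choose $u$ with $Q(u)=1$, $V_jg_j^2=\delta_j$ and $g_j\rho_j>0$. Along a further subsequence,
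\[
m(|\rho_j|-1)\to c_*\in\R,\qquad m|g_j|\to g_*\in(0,\infty),
\]
and $\{s(u,0),\cM(u,0)\}$ converges in distribution to a pair $(s_*,M_*)$ with $s_*\mid M_*\sim N(0,M_*)$ and $EM_*<\infty$.

Fix $\zeta>0$, and let $P_\zeta$ be the law of the data at $z=(\zeta u,0)$. By \eqref{quad}, $dP_\zeta/dP_0$ converges in distribution to $\exp(\zeta s_*-\zeta^2M_*/2)$, which has conditional mean one given $M_*$. By Le Cam's first and third lemmas, $\cM(u,0)$ has the same limit law under $P_\zeta$ as under $P_0$.

Under $P_\zeta$ the vector $\tilde e=(I+\zeta G)e$ is standard normal, and
\[
\cM(u,0)=\tr G^2+\|G(I+\zeta G)^{-1}\tilde e\|^2.
\]
By \eqref{small}, a tight sequence of nonnegative Gaussian quadratic forms has bounded means. It then has bounded variances and is uniformly integrable. Consequently,
\begin{equation}
\limsup\|G(I+\zeta G)^{-1}\|_F^2\le EM_*\qquad\text{for every }\zeta>0.
\label{anc}
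\end{equation}
On the other hand, the strictly lower triangular part of the $j$th block of $G(I+\zeta G)^{-1}$ is
\[
-\frac{g_j}{(1+\zeta a_j)^2}\,H\Big(\rho_j+\frac{\zeta g_j}{1+\zeta a_j}\Big).
\]
Its squared Frobenius norm tends to $g_*^2\int_0^1(1-x)\exp\{2(c_*+\zeta g_*)x\}\,dx$. This is unbounded in $\zeta$, which contradicts \eqref{anc}.

\subsection*{Part (ii) and Corollary 1}

Given mixed normality, normality is equivalent to $\cM\to I$ in probability. We have
\[
2\|G\|^4\le\operatorname{Var}\|Ge\|^2\le2\|G\|^2\|G\|_F^2,\qquad \operatorname{Var}(h'U'Ge)\le\|G\|^2\|h\|^2,
\]
and the fourth moments are bounded. Hence $\cM\to I$ if and only if $\sup_{Q(u)\le1}\|G(u)\|\to0$. By Lemma \ref{basic}(c), this is equivalent to $\max_j\delta_j\|H_j\|^2/V_j\to0$. The terms with $|\rho_j|<1$ are $O(\Delta)$ by Lemma \ref{scalar}(a). The others lie between $\delta_j/4$ and $\delta_j$ by Lemma \ref{scalar}(c). This proves (ii).

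For the corollary, fix $c_0>0$. If $|\rho_j|\le1+c_0/m$, then $V_j\le m^2\exp(2c_0)$, so $\delta_j\lesssim\exp(2c_0)\,m/\lambda_{\min}(\Gamma)\to0$. The remaining modes contribute at most $1/c_0$ to $\Delta$. Let $c_0\to\infty$.\qed

\section*{Appendix C: Proof of Theorem 3}

Under (A.5), $\Gamma=\tr W^2\ge1$. The function $\rho(\lambda)=(\alpha_0+\gamma_0\lambda)/(1-\theta_0\lambda)$ has positive derivative on $[-1,1]$, and $|\rho(-1)|<\rho(1)$. Hence
\begin{equation}
1-|\rho_j|/\rho_1\asymp1-\lambda_j.
\label{gap}
\end{equation}
In the critical case $\rho_1=1$, so $V_j\asymp m\min\{m,(1-\lambda_j)^{-1}\}$. Put
\[
\kappa_m=\sum_{j=1}^n\lambda_j^2\min\{m,(1-\lambda_j)^{-1}\},\qquad\text{so that}\quad\Gamma/2\le\kappa_m\le m\Gamma.
\]
We claim that $\Delta\asymp m/\kappa_m$.

For the lower bound, take $u_\theta=1$ and all other coordinates zero. Then $g_1\asymp1$ and $Q(u)\lesssim m\Gamma+\sum_j\lambda_j^2V_j\lesssim m\kappa_m$. Thus $\Delta\ge\delta_1\gtrsim m/\kappa_m$.

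For the upper bound, note that $|g_j-g_1|\lesssim(1-\lambda_j)\|u\|$ for every $u$. Therefore
\begin{equation}
V_j(g_j-g_1)^2\lesssim m(1-\lambda_j)\|u\|^2,\qquad
\lambda_j^2V_jg_1^2\lesssim V_jg_j^2+m\lambda_j^2\|u\|^2.
\label{lip}
\end{equation}
Summing the second inequality and using Lemma \ref{basic}(a) gives $m\kappa_mg_1^2\lesssim Q(u)$. The first inequality then gives
\[
\frac{V_jg_j^2}{1+m(1-\lambda_j)}\lesssim m^2g_1^2+\|u\|^2\lesssim\Big(\frac m{\kappa_m}+\frac1{m\Gamma}\Big)Q(u)\lesssim\frac m{\kappa_m}Q(u),
\]
which proves the claim.

Next, $mR_m=\sum_j\lambda_j^2(1+\lambda_j+\cdots+\lambda_j^{m-1})$. A term with $\lambda_j\ge0$ is comparable to the corresponding term of $\kappa_m$. A term with $\lambda_j<0$ lies in $[0,\lambda_j^2]$ in both sums. Also $mR_m\ge\Gamma$, since every $\tr W^s$ is nonnegative. Hence $mR_m\asymp\kappa_m$ and $\Delta\asymp1/R_m$. No root exceeds one in modulus, so the two conditions of Theorem \ref{main} coincide.\qed

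\section*{Appendix D: Proof of Theorem 4}

Here $m\to\infty$. Write $H=H(1)$ and $G=\Gt+\Gr$, where $\Gt=-g_1H\otimes\mathbf 1\pi'$. Lemmas \ref{scalar}(a) and \ref{basic}(c), together with $m(1-\lambda_2)\to\infty$, give $\|\Gr\|\to0$ uniformly on $Q(u)\le1$.

The matrix $H/m$ can be approximated arbitrarily well in Frobenius norm, uniformly in $m$, by averaging it over a fixed grid of time intervals. Thus $\Gt$ can be approximated by matrices of bounded rank. It follows that $\tr(\Gt'\Gr)\to0$ and $e'\Gt'\Gr e=o_p(1)$, uniformly. Since $\Gt$ is strictly block lower triangular, $\tr G^2=\tr\Gr^2$. Consequently
\begin{equation}
|(u,0)|_*^2=V_1g_1^2/\varrho_n^2+\cI_{\rm rest}(u)+o\{Q(u)\},
\label{split}
\end{equation}
where $\cI_{\rm rest}(u)=\tr\Gr^2+\|\Gr\|_F^2\asymp Q(u)-V_1g_1^2$.

(i) Since $g_1=(u_\theta+u_\alpha+u_\gamma)/(1-\theta_0)$, we have $w_n=\max_uV_1g_1^2/\{\varrho_n^2|(u,0)|_*^2\}$. Let $\mu=\min\{\cI_{\rm rest}(u):g_1(u)=1\}$. By \eqref{split},
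\[
1/w_n=\{1+o(1)\}(1+\varrho_n^2\mu/V_1).
\]
The $\theta$ direction gives $\mu\lesssim m(1+\kappa)$. The proof of Lemma \ref{basic}(a) uses only $V_j\ge m/2$, so it also gives $m\Gamma\|u\|^2\lesssim\cI_{\rm rest}(u)+mg_1^2$. Summing the second inequality of \eqref{lip} over $j\ge2$ now yields $m\kappa\lesssim\mu+m$. Since $V_1\asymp m^2$, part (i) follows.

(ii) Put $f_t=\pi'e_t/\|\pi\|$ and $\tilde f_t=\mathbf 1'e_t/\sqrt n$. These are standard normal pairs with correlation $\varrho_n$, independent over $t$. Let $v=Uh=S_0x$ with $\|h\|\le1$. Then $\pi'v_t=(1-\theta_0)\pi'(x_t-x_{t-1})$, where $x_0=0$. By (A.4), the partial sums of $\pi'v_t/\|\pi\|$ are bounded. The partial sums of $\mathbf 1'v_t/\sqrt n$ are $o(\sqrt m)$ in both cases of the theorem. For $\varrho=1$ this follows from $\|\mathbf 1/\sqrt n-\pi/\|\pi\|\|\to0$, and for an intercept it holds because $v_t=0$ for $t\ge2$. Therefore $v'\Gt e=o_p(1)$, and $U'e$ is asymptotically uncorrelated with the partial sums of $f/\sqrt m$ and $\tilde f/\sqrt m$.

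Choose orthonormal coordinates for $z$ in which $\sqrt{V_1}\,g_1(u)/\varrho_n=\sqrt{w_n}\,z_1$. The preceding estimates give
\[
\cM=\operatorname{diag}\big(1-w_n+w_n\|Hf\|^2/V_1,\,1,\ldots,1\big)+o_p(1).
\]
At the first basis vector $z=(u,h)$,
\[
s_1=\sqrt{w_n/V_1}\,\tilde f'Hf+\big(\tr\Gr-e'\Gr e+e'Uh\big).
\]
The term in parentheses has variance tending to $1-w$, by \eqref{split}. Since $\|\Gr\|\to0$, its quadratic part is asymptotically normal, by diagonalization and Lindeberg's theorem. That part also changes by $o_p(1)$ if $e$ is projected off a subspace of bounded dimension. It is therefore asymptotically independent of $U'e$ and of any finite collection of partial sums of $f$ and $\tilde f$. By the grid approximation of $H/m$, the three variables
\[
\tilde f'Hf/\sqrt{V_1},\qquad \|Hf\|^2/V_1,\qquad \tr\Gr-e'\Gr e+e'Uh
\]
converge jointly to $\sqrt2\int B\,d\tilde B$, $2\int B^2$ and $\sqrt{1-w}\,Z_*$. By \eqref{rep}, $\hat t=s_1/\cM_{11}^{1/2}+o_p(1)$, which proves \eqref{limit}.

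Conditioning on $B$ shows that the mean of the limit is
\[
\varrho\sqrt{w/2}\;E\Big[\{B(1)^2-1\}\Big(1-w+2w\int_0^1B^2\Big)^{-1/2}\Big].
\]
For $w>0$, the second factor in the expectation is a positive mixture of the variables $\exp(-a^2\int B^2/2)$, $a>0$. Under Wiener measure reweighted by any of these, $B(1)$ is centered normal with variance $\tanh(a)/a<1$, by the Cameron--Martin formula. The mean is therefore strictly negative.\qed

\section*{Appendix E: Proof of Theorem 5}

Every site has $\asymp r_*^d$ neighbors, so $\Gamma\asymp n/r_*^d=r^d$. We first show, by comparison of Dirichlet forms (compare Diaconis and Saloff-Coste, 1993), that for some integer $n_0\asymp r^d$,
\begin{equation}
1-\lambda_j\asymp\{(j-1)/r^d\}^{2/d}\quad(j\le n_0),\qquad 1-\lambda_j\gtrsim1\quad(j>n_0).
\label{weyl}
\end{equation}
Let $l=\max\{1,\lfloor r_*/(4\sqrt d)\rfloor\}$. Cut each coordinate axis in the same way into intervals of at least $l$ and fewer than $2l$ cells. This gives a cubic grid of $n_0\asymp r^d$ blocks, each with $\asymp r_*^d$ sites. Distinct sites in the same block, or in two blocks sharing a face, are neighbors.

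For a function $f$ on the sites, let $\mathcal E(f)$ be the sum of its squared differences over neighboring pairs. Let $\bar f\in\R^{n_0}$ be the vector of block means, $f^\circ$ the deviation of $f$ from these means, and $\mathcal E_0$ the nearest neighbor form on the grid of blocks. Then
\[
\mathcal E(f)\gtrsim r_*^d\|f^\circ\|^2+r_*^{2d}\mathcal E_0(\bar f),\qquad
f'Df\asymp r_*^d\|f^\circ\|^2+r_*^{2d}\|\bar f\|^2.
\]
If $f^\circ=0$, then also $\mathcal E(f)\lesssim r_*^{2d}\mathcal E_0(\bar f)$, because neighbors lie in blocks a bounded number of steps apart. The $1-\lambda_j$ are the min--max values of $\mathcal E(f)/f'Df$. The eigenvalues of $\mathcal E_0$ are comparable to $\|k\|^2/n_0^{2/d}$ for $k\in\{0,\ldots,n_0^{1/d}-1\}^d$. The min--max principle gives \eqref{weyl}.

\subsection*{The stable and critical cases}

In case (i), $|\rho_j|\le\rho_1<1$ and $V_j\lesssim m$. Lemma \ref{basic}(b) gives $\Delta\lesssim1/\omega\to0$, and Theorem \ref{main}(ii) applies.

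In case (ii), the modes with $\lambda_j<1/2$ or $j>n_0$ contribute $O(\Gamma)$ to $\kappa_m$. By \eqref{weyl},
\[
\kappa_m\asymp m+r^d+\sum_{i=1}^{n_0-1}\min\{m,\,r^2i^{-2/d}\}\asymp
\begin{cases}
m+r\min(\sqrt m,r),&d=1,\\
m+r^2\log\min(m,r^2),&d=2,\\
m+r^d,&d\ge3.
\end{cases}
\]
In each case $\kappa_m/m\to\infty$ if and only if $m=o\{m_d(r)\}$, and Theorem \ref{crit} applies.

The statements about $\hat t$ in Section 5 follow from Theorems \ref{rate} and \ref{law}. Indeed, when $r\to\infty$, \eqref{weyl} gives $1-\lambda_2\asymp r^{-2}$ and $\kappa\asymp m_d(r)$. Also $\varrho_n\to1$, because all but a fraction $O(1/r)$ of the sites have the same number of neighbors.

\subsection*{The explosive case}

If $m$ is constant, then $r\to\infty$ and $\max_j\delta_j\lesssim1/\omega\to0$, so the MLE is asymptotically normal. Let $m\to\infty$. On compact subsets of $(1,\infty)$ we have $V(\rho)\asymp\rho^{2m}$. Put $x_j=m(1-\lambda_j)$. By \eqref{gap} and the monotonicity of $V$ in $|\rho|$,
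\begin{equation}
V_j\lesssim V_1\exp(-cx_j)\ \text{ for all }j,\qquad V_j\asymp V_1\ \text{ when }x_j=O(1).
\label{decay}
\end{equation}
Moreover, $b_j^2g_j(u)$ is a polynomial of degree at most two in $\lambda_j$. Its values at three modes thus control all the others, by Lagrange interpolation.

Suppose that $r\to\infty$. By \eqref{weyl}, there are three eigenvalues whose mutual distances are bounded below and whose roots exceed a fixed $\bar\rho>1$. Interpolation gives $g_j^2\lesssim\bar\rho^{-2m}Q(u)$ for every $j$. For fixed $c_0$, the modes with $|\rho_j|\le1+c_0/m$ therefore have $\delta_j\lesssim m^2\exp(2c_0)\bar\rho^{-2m}\to0$. The others contribute at most $1/c_0$ to $\Delta$. Hence $\Delta\to0$, and the MLE is asymptotically mixed normal.

Suppose that $m=o(r^2)$, and put $n_1=\lceil(r^2/m)^{d/2}\rceil$. Then $n_1\to\infty$, $n_1/n_0\to0$, and $x_j\asymp\{(j-1)/n_1\}^{2/d}$ for $j\le n_0$. For a large fixed integer $C_1$, consider the three groups
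\[
\{j:\ C_1^in_1<j-1\le(C_1^i+1)n_1\},\qquad i=1,2,3.
\]
On these groups the $x_j$ are bounded, and values from different groups are separated by a positive constant. Form $n_1$ disjoint triples with one mode from each group. Interpolating in the variable $x$ from each triple and summing gives
\[
n_1g_j^2\lesssim(1+x_j)^4Q(u)/V_1\qquad\text{for every }j.
\]
By \eqref{decay}, $\max_j\delta_j\lesssim1/n_1\to0$, so the MLE is asymptotically normal.

Finally, suppose that $m/r^2$ is bounded below along a subsequence. Take $u$ in the $\theta$ direction. Then $g_1\asymp1$ and
\[
Q(u)\lesssim m\Gamma+V_1\sum_j\lambda_j^2\exp(-cx_j).
\]
Here $\Gamma=O(m^{d/2})$, while $V_1$ grows exponentially in $m$. By \eqref{weyl}, the sum over $j\le n_0$ is bounded, and the sum over $j>n_0$ tends to zero. Thus $Q(u)=O(V_1)$, and $\delta_1$ is bounded away from zero. By Theorem \ref{main}(ii), the MLE is not asymptotically normal.\qed

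\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. {\em Annals of Mathematical Statistics} {\bf 30}, 676--687.
\item Baran, S. and Pap, G. (2012). Parameter estimation in a spatial unit root autoregressive model. arXiv:1102.3318.
\item Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. {\em Annals of Applied Probability} {\bf 3}, 696--730.
\item Dickey, D. A. and Fuller, W. A. (1979). Distribution of the estimators for autoregressive time series with a unit root. {\em Journal of the American Statistical Association} {\bf 74}, 427--431.
\item Gaudlitz, S. and Rei\ss, M. (2023). Estimation for the reaction term in semi-linear SPDEs under small diffusivity. arXiv:2203.10527.
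\item Hansen, B. E. (1995). Rethinking the univariate approach to unit root testing: using covariates to increase power. {\em Econometric Theory} {\bf 11}, 1148--1171.
\item Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. {\em Econometric Theory} {\bf 11}, 818--887.
\item Le Cam, L. and Yang, G. L. (2000). {\em Asymptotics in Statistics: Some Basic Concepts}, 2nd edition. Springer, New York.
\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. {\em Econometrica} {\bf 72}, 1899--1925.
\item Lee, L.-F. and Yu, J. (2011). Estimation of spatial panels. {\em Foundations and Trends in Econometrics} {\bf 4}, 1--164.
\item Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. {\em Biometrika} {\bf 71}, 135--146.
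\item Nourdin, I., Nualart, D. and Peccati, G. (2016). Quantitative stable limit theorems on the Wiener space. {\em Annals of Probability} {\bf 44}, 1--41.
\item Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. {\em Annals of Statistics} {\bf 8}, 1375--1381.
\item Yu, J., de Jong, R. and Lee, L.-F. (2008). Quasi-maximum likelihood estimators for spatial dynamic panel data with fixed effects when both $n$ and $T$ are large. {\em Journal of Econometrics} {\bf 146}, 118--134.
\item Yu, J., de Jong, R. and Lee, L.-F. (2012). Estimation for spatial dynamic panel data with fixed effects: the case of spatial cointegration. {\em Journal of Econometrics} {\bf 167}, 16--37.
\item Yu, J. and Lee, L.-F. (2010). Estimation of unit root spatial dynamic panel data models. {\em Econometric Theory} {\bf 26}, 1332--1362.
\item Zhang, X. and Zheng, Y. (2012). A note on spatial-temporal lattice modeling and maximum likelihood estimation. arXiv:1207.6363.
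\item Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. {\em Biometrika} {\bf 108}, 469--489.
\end{list}

\end{document}
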